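\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{natbib,enumitem,microtype}
\usepackage[boxruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\DontPrintSemicolon

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{coro}[prop]{Corollary}
\newtheorem{lemm}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\theoremstyle{remark}
\newtheorem{rema}[prop]{Remark}
\newtheorem{exam}[prop]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bs}{\boldsymbol\sigma}
\newcommand{\Pow}{\mathrm{Pow}}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\EB}{\mathrm{EB}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}

\title{Stein's phenomenon for simultaneous t-tests\\ and uniformly better moderated p-values}
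\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When many t-tests are run with few replicates, analysts usually moderate the sample variances. The power of this practice has been explained by placing a prior on the variances or by letting the number of tests grow. We show that neither is needed. For any $n\geq4$ independent t-tests, we give explicit moderated p-values whose null distribution, averaged over the units, is exactly uniform. Their average power strictly exceeds that of Student's test at every level, for every fixed vector of variances, and for every normal scale mixture of standardized effect sizes. For $n\leq3$ no such improvement exists. We also prove that these finite-sample guarantees are compatible with oracle power: there are p-values that have both guarantees for all variances, and that converge to the oracle limma p-values whenever limma's prior is correct. For any other distribution of the variances, they attain the best asymptotic power that the two guarantees permit.
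\end{abstract}

\section{Introduction}

Suppose that $n$ independent experiments are summarized as
\begin{equation}\label{eq:model}
(Z_i,S_i^2)\sim\mathcal N(\mu_i,\sigma_i^2)\otimes\frac{\sigma_i^2}{\nu}\chi^2_\nu,\qquad i=1,\dots,n,
\end{equation}
where $\nu\geq1$ is known, while the means $\mu_i$ and $\bs=(\sigma_1,\dots,\sigma_n)\in(0,\infty)^n$ are not. The textbook test of $H_i:\mu_i=0$ uses Student's two-sided p-value $U_i:=2\bar F_{t,\nu}(|Z_i|/S_i)$, where $\bar F_{t,\nu}$ is the survival function of the t-distribution. For a single experiment, this test is uniformly most powerful among unbiased tests.

In high-throughput biology it has nevertheless been largely replaced by limma \citep{smyth}, which shrinks each $S_i^2$ toward the others before testing. \citet{IS} gave this practice a theoretical foundation. If
\begin{equation}\label{eq:prior}
\sigma_i^2\overset{\text{iid}}{\sim}G,
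\end{equation}
then a partial Bayesian in the sense of \citet{cox} would use the conditional p-value
\begin{equation}\label{eq:cox}
P_G(z,s^2):=\E_G\big[2\bar\Phi(|z|/\sigma)\mid S^2=s^2\big],
\end{equation}
with $\bar\Phi$ the standard normal survival function. Limma corresponds to a scaled inverse $\chi^2$ prior $G$. Ignatiadis and Sen estimate $G$ nonparametrically. They show that, as $n\to\infty$, the resulting p-values control the type-I error on average over the units even when $\bs$ is fixed, provided that the variances lie in a compact subset of $(0,\infty)$.

These results suggest an analogy with the estimation of normal means, where shrinkage is motivated by a prior but improves on the usual estimator whatever the parameters are \citep{stein56a,JS}. We ask whether the analogy holds. \emph{Can moderation improve on Student's test for a given $n$, with no increase in type-I error, whatever the variances are?}

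To make the question precise, we call $P_1,\dots,P_n$ \emph{moderated p-values} if $P_i$ is a function of $|Z_i|$ and $S_1^2,\dots,S_n^2$. Thus, as in limma, only information on variances is shared. In the spirit of compound decision theory \citep{robbins}, we evaluate them by
\begin{equation}\label{eq:pow}
\Pow_\gamma(t;\bs):=\frac1n\sum_{i=1}^n\PP_{\gamma,\bs}[P_i\leq t],\qquad\text{where }\mu_i\sim\mathcal N(0,\gamma\sigma_i^2)\text{ under }\PP_{\gamma,\bs}.
\end{equation}
These are the alternatives of \citet{LS}, which also drive the main simulations of \citet{IS}. Fixed effect sizes are treated in Section~\ref{sec:fixed}. For Student's p-values, \eqref{eq:pow} does not depend on $\bs$, and we denote it by $\beta_\gamma(t)$.

We call moderated p-values \emph{exactly calibrated} if $\Pow_0(t;\bs)=t$ for all $t$ and $\bs$. In that case $\sum_{i:\mu_i=0}\PP[P_i\leq t]\leq nt$ for all means and variances, so the $P_i$ are compound p-values \citep{armstrong,IS,BS}. If each unit is non-null with the same probability, then thresholding exactly calibrated p-values yields the same expected number of false discoveries as Student's test. The expected number of true discoveries is proportional to \eqref{eq:pow}.

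Our answer has three parts.
\begin{enumerate}[wide,noitemsep]
\item For every $n\geq4$, the p-values of Algorithm~\ref{algo} are exactly calibrated and satisfy $\Pow_\gamma(t;\bs)>\beta_\gamma(t)$ for all $\bs$, $\gamma>0$ and $t\in(0,1)$ (Theorem~\ref{theo:four}).
\item For $n\leq3$, no collection of tests improves on Student's for all $\bs$, even at a single pair $(t,\gamma)$ (Theorem~\ref{theo:three}).
\item Exact calibration and dominance can be kept for every $n\geq4$ and $\bs$ while attaining oracle power as $n\to\infty$, with no assumption on $G$ (Theorem~\ref{theo:oracle} and Corollary~\ref{coro:oracle}).
\end{enumerate}

\begin{algorithm}[t]
\caption{\textbf{Moderated p-values that dominate Student's.}}\label{algo}
\KwIn{Pairs $(Z_i,S_i^2)$, $i=1,\dots,n$, with $n\geq4$.}
Let $X_i=\log(\nu S_i^2)$ and $Y_i=\log(Z_i^2+\nu S_i^2)$. Let $\ell(p)=\log(1+q_p^2/\nu)$, where $2\bar F_{t,\nu}(q_p)=p$.\;
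For $v\in\RR^4$ let $g(v)=\Pi v/\{4(400+\|\Pi v\|^2)\}$, where $\Pi$ subtracts from a vector the mean of its entries. Summing over the four-element sets $Q\subset\{1,\dots,n\}$ that contain $i$, let
$$W_i^{\JS}(t,x)=t+t(1-t)\binom{n-1}{3}^{-1}\sum_{Q\ni i}g_i\big(x_Q/\ell(t)\big),$$
where $g_i$ is the entry of $g$ that belongs to unit $i$.\;
Let $P_i$ be the unique $t$ such that $\int_0^1W_i^{\JS}\big(t,(X_1,\dots,X_{i-1},Y_i-\ell(u),X_{i+1},\dots,X_n)\big)\,du=U_i$.\;
\end{algorithm}

\textbf{Comparison with oracle partially Bayes p-values.} One might hope to obtain dominance by imitating \eqref{eq:cox} closely enough. The next result, proved in Supplement~\ref{supp:intro}, shows that the oracle itself can lose to Student's test when its prior is correct.

\begin{prop}\label{prop:lose}
For every $\nu\geq1$ and $\gamma>0$, there are a two-point distribution $G$ and $t\in(0,1)$ such that $\PP[P_G(Z,S^2)\leq t]<\beta_\gamma(t)$ when $\sigma^2\sim G$ and $\mu\mid\sigma^2\sim\mathcal N(0,\gamma\sigma^2)$.
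\end{prop}

\textbf{Comparison with shrinkage estimation.} On the logarithmic scale the variances are location parameters. Best invariant estimators of location are typically inadmissible from dimension three \citep{brown}, and estimators of gamma scale parameters can be inadmissible from dimension two \citep{berger}. Such results improve a single risk function. Applied to a weighted sum of type-I and type-II errors, they would allow the type-I error to rise at some $\bs$. We must instead hold it fixed at every $\bs$. This constraint uses up one dimension and moves the threshold to four.

\subsection{Related work}

Closest to this paper is the work of \citet{IR}, which builds on \citet{BS}. They calibrate moderated t-statistics against transformed data pooled across units, and obtain compound p-values and false discovery rate control in finite samples under group invariance alone. Their power guarantee is asymptotic, and holds under limma's parametric model in a sparse regime. Asymptotic calibration of other partially Bayes procedures is studied by \citet{IM} and \citet{NLI}. Earlier, \citet{cui} applied James--Stein shrinkage to log variances, and \citet{HQZ} and \citet{HL} derived intervals and tests from hierarchical models. We know of no previous result showing that a moderated test beats Student's at every variance vector.

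The independence of $U_i$ and $Y_i$ under $H_i$ has long been used to weight and filter hypotheses \citep{WKF,bourgon,IWR}. Our calibration device adds one step to this idea: the weight of unit $i$ is computed from the sample variances of the other units and from a randomly rotated copy of its own data. A related multiplication by beta variables appears in \citet{BS}.

\citet{LeS} proved admissibility of best invariant tests with one translation parameter, and \citet{PS} showed by example that admissibility can fail in three or more dimensions. The shape of $g$ in Algorithm~\ref{algo} is that of \citet{stein56a}, centered as proposed by \citet{lindley}. Our power formula is modeled on the unbiased risk estimate of \citet{stein81}, and our admissibility proof uses the method of \citet{blyth}.

\section{Exactly calibrated moderated p-values}\label{sec:calib}

We use $X_i$, $Y_i$, $\ell$ and $\Pi$ from Algorithm~\ref{algo}, and we let $\theta_i:=\log\sigma_i^2$ and $k:=(\nu+1)/2$. We write $e_i$ for the $i$-th unit vector and $\E_0$ for expectation when the means are zero. By definition, $X_i=Y_i-\ell(U_i)$. Under $H_i$,
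\begin{equation}\label{eq:polar}
U_i\sim\mathrm{Unif}(0,1)\text{ is independent of }Y_i,\quad e^{Y_i-\theta_i}\sim\chi^2_{\nu+1},\quad e^{-\ell(U_i)}\sim\mathrm{Beta}(\nu/2,1/2).
\end{equation}

\subsection{Sharing a budget of type-I error}

A \emph{budget} is a bounded measurable map $W:[0,1]\times\RR^n\to\RR^n$ with $\sum_iW_i(t,x)=nt$ for all $t$ and $x$. Its entries may be negative. It defines the thresholds
\begin{equation}\label{eq:A}
A_i(t):=\int_0^1W_i\big(t,(X_1,\dots,X_{i-1},Y_i-\ell(u),X_{i+1},\dots,X_n)\big)\,du.
\end{equation}
We call the budget \emph{proper} if each $A_i$ is, for all data, a continuous and strictly increasing bijection of $[0,1]$. Its moderated p-values are then $P_i:=A_i^{-1}(U_i)$. Convex combinations of proper budgets are proper.

\begin{prop}\label{prop:calib}
The p-values of a proper budget are exactly calibrated. If the budget is also permutation equivariant, then under \eqref{eq:prior} each null $P_i$ is exactly uniform, for every $G$ and $n$.
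\end{prop}
\begin{proof}
The threshold $A_i(t)$ depends only on $Y_i$ and $(X_j)_{j\neq i}$. Under $H_i$, \eqref{eq:polar} therefore gives $\PP[P_i\leq t]=\PP[U_i\leq A_i(t)]=\E_0A_i(t)=\E W_i(t,X)$. The law of $X$ does not depend on the means, and the right-hand sides sum to $nt$. Under \eqref{eq:prior} and equivariance, they are all equal.
\end{proof}

\subsection{A Stein-type formula for power}

We parameterize the alternative by $\rho:=\gamma/(1+\gamma)$, and also allow $\rho=1$. Define
$$h_\rho(y,p):=\frac1\rho\Big[\exp\Big\{\frac\rho2e^y(1-e^{-\ell(p)})\Big\}-1\Big],\qquad L_\rho(p):=-\log\big(1-\rho+\rho e^{-\ell(p)}\big).$$
Consider one unit and drop its index. Let $A\in[0,1]$ be a function of $Y$ and of variables independent of $(Y,U)$. The \emph{gain} of $A$ at level $t$ is
$$\Delta_{\rho,t}(A;\theta):=\E_0\int_t^Ah_\rho(Y-\theta,p)\,dp.$$
When $\rho=1$, we only consider $A$ bounded away from zero. The next two results are proved in Supplement~\ref{supp:calib}.

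\begin{lemm}\label{lemm:gain}
Let $\rho\in(0,1]$ and $t,p\in(0,1)$.
\begin{enumerate}[wide,noitemsep,label=\alph*.]
\item If $\rho<1$, then $\PP_\gamma[U\leq A]-\beta_\gamma(t)=\sqrt{1-\rho}\,\{\E_0A-t+\rho\Delta_{\rho,t}(A;\theta)\}$.
\item The map $a\mapsto\int_t^ah_\rho(y,u)\,du$ is concave, and so the gain is concave in $A$.
\item For bounded $\psi$, $\E_0[\psi(Y)\{1+\rho h_\rho(Y-\theta,p)\}]=e^{kL_\rho(p)}\E_0\psi(Y+L_\rho(p))$.
\item If $A,A'\geq p$, then $|\Delta_{\rho,t}(A;\theta)-\Delta_{\rho,t}(A';\theta)|\leq\E_0[|A-A'|\,h_1(Y-\theta,p)]$. Moreover, $\E_0h_1(Y-\theta,p)\leq p^{-2}$.
\end{enumerate}
\end{lemm}

For a proper budget, part a and Proposition~\ref{prop:calib} give
\begin{equation}\label{eq:powgain}
\Pow_\gamma(t;\bs)-\beta_\gamma(t)=\rho\sqrt{1-\rho}\;\bar\Delta_{\rho,t}(W),\qquad\bar\Delta_{\rho,t}(W):=\frac1n\sum_{i=1}^n\Delta_{\rho,t}(A_i(t);\theta_i).
\end{equation}
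Part c says that, given $U$, the alternative acts on $Y$ as a known translation. This lets us remove $\bs$ from the power comparison.

\begin{prop}\label{prop:stein}
Let $W$ be a proper budget such that all $W_i(t,\cdot)$ take values in a compact subset of $(0,1)$. Then $n\rho\,\bar\Delta_{\rho,t}(W)\geq\E D(X)$ for all $\bs$ and $\rho\in(0,1]$, where
$$D(x):=\sum_{i=1}^n\int_0^1e^{kL_\rho(p)}\Big[\ind\big\{p\leq W_i(t,x+L_\rho(p)e_i)\big\}-\ind\{p\leq t\}\Big]dp.$$
\end{prop}

\section{Dominating the t-test in the compound setting}\label{sec:dom}

By Proposition~\ref{prop:stein}, it suffices to find a budget with $D>0$ everywhere. For intuition, let $b_i=W_i-t$ be small and slowly varying. Then $D$ is approximately proportional to $\operatorname{div}b-c\|b\|^2$ for some $c>0$, which is the expression familiar from estimating normal means. A budget must satisfy $\sum_ib_i=0$, so $b$ is tangent to hyperplanes of dimension $n-1$. We should thus expect an improvement exactly when $n-1\geq3$. The results of this section confirm this; their proofs are in Supplement~\ref{supp:dom}.

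\subsection{Four units suffice}

\begin{theo}\label{theo:four}
Let $n\geq4$ and $\nu\geq1$. The budget $W^{\JS}$ is proper, and the p-values of Algorithm~\ref{algo} satisfy
$$\Pow_0(t;\bs)=t\quad\text{and}\quad\Pow_\gamma(t;\bs)>\beta_\gamma(t)\qquad\text{for all }\bs,\ \gamma>0,\ t\in(0,1).$$
More precisely, for all $\rho\in(0,1]$,
\begin{equation}\label{eq:quant}
\bar\Delta_{\rho,t}(W^{\JS})\geq\frac1{4\binom n4}\sum_{|Q|=4}\E\,d_t(X_Q),\qquad d_t(x):=\frac{t(1-t)\,\ell(t)\,(1-e^{-\ell(t)})}{16\{400\,\ell(t)^2+\|\Pi x\|^2\}}.
\end{equation}
\end{theo}

The p-values do not depend on $\gamma$. Dominance therefore extends to every normal scale mixture for the standardized effects $\mu_i/\sigma_i$ other than a point mass at zero, including Laplace, Cauchy and t-distributions. Taking $t=\alpha/n$ gives a Bonferroni procedure that controls the familywise error rate at level $\alpha$ for all means and variances, and has greater average power than Bonferroni with t-tests for every $\bs$.

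\begin{rema}[Confidence sets]
Let $C_i$ be the set of $m$ for which $P_i>t$ when $Z_i$ is replaced by $Z_i-m$. It is symmetric about $Z_i$, and the average coverage of $C_1,\dots,C_n$ is exactly $1-t$. By Fubini's theorem, as in \citet{pratt}, its Lebesgue measure satisfies $\E|C_i|/\sigma_i=\sqrt{2\pi}\,\E_0\int_{A_i(t)}^1\{1+h_1(Y_i-\theta_i,p)\}dp$. Hence $n^{-1}\sum_i\E|C_i|/\sigma_i$ is smaller than for Student's intervals by $\sqrt{2\pi}\,\bar\Delta_{1,t}(W^{\JS})>0$.
\end{rema}

\subsection{Three units do not}

For the converse, we allow arbitrary randomized tests $\phi_i\in[0,1]$ that use all the data. Let $\alpha_i(\bs)$ be the expectation of $\phi_i$ when all means are zero. Let $\beta_i(\bs)$ be its expectation when $\mu_i\sim\mathcal N(0,\gamma\sigma_i^2)$ and the other means are zero.

\begin{theo}\label{theo:three}
Fix $t\in(0,1)$ and $\gamma>0$. Suppose that $\sum_i\alpha_i(\bs)\leq nt$ and $\sum_i\beta_i(\bs)\geq n\beta_\gamma(t)$ for all $\bs$. Then $\phi_i=\ind\{U_i\leq t\}$ almost everywhere, for every $i$, in each of the following cases:
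\begin{enumerate}[wide,noitemsep,label=\alph*.]
\item $n\leq3$;
\item $\alpha_i(\bs)\leq t$ for all $i$ and $\bs$;
\item $\beta_i(\bs)\geq\beta_\gamma(t)$ for all $i$ and $\bs$.
\end{enumerate}
\end{theo}

Theorems~\ref{theo:four} and~\ref{theo:three}a show that $n$ Student tests are admissible in the compound sense if and only if $n\leq3$. Parts b and c, which are close in spirit to \citet{LeS}, show that both level and power must be averaged over units for an improvement to exist.

\subsection{Fixed effect sizes}\label{sec:fixed}

The phenomenon does not depend on Gaussian effects. Define the average power at $\delta\in\RR$ as $n^{-1}\sum_i\E\phi_i$, where the $i$-th term is computed with $\mu_i=\delta\sigma_i$ and the other means zero.

\begin{prop}\label{prop:fixed}
Fix $t\in(0,1)$.
\begin{enumerate}[wide,noitemsep,label=\alph*.]
\item For $n\geq4$ and $\bar\delta<\infty$, there are exactly calibrated moderated p-values whose average power at level $t$ strictly exceeds Student's for all $\bs$ and all $0<|\delta|\leq\bar\delta$.
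\item For any $n$, if $\sum_i\alpha_i(\bs)\leq nt$ and the average power is at least Student's for all $\bs$ and all $\delta\neq0$, then $\phi_i=\ind\{U_i\leq t\}$ almost everywhere, for every $i$.
\end{enumerate}
\end{prop}

\section{Dominance with oracle power}\label{sec:oracle}

The gain guaranteed by \eqref{eq:quant} is small, whereas limma is used because its gains can be very large. We now show that large gains do not require giving up Theorem~\ref{theo:four}.

\subsection{Asymptotic results}

Fix a set $\Gamma\subset(0,\infty)$ of alternatives at which dominance is required, and $\gamma_0\in\Gamma$ at which power is to be maximized. Consider a single unit with $\sigma^2\sim G$. Let $\mathcal P(G,\Gamma)$ be the set of all, possibly randomized, p-values $P(Z,S^2)$ that are uniform under the null and satisfy $\PP_{\gamma,G}[P\leq t]\geq\beta_\gamma(t)$ for all $t$ and all $\gamma\in\Gamma$. An oracle that knows $G$ can achieve the area under the power curve
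$$\mathrm{AUC}^*(G):=\sup_{P\in\mathcal P(G,\Gamma)}\int_0^1\PP_{\gamma_0,G}[P\leq t]\,dt.$$

\begin{theo}\label{theo:oracle}
For all $\nu\geq1$, $\Gamma$ and $\gamma_0$, there are nonrandomized, permutation equivariant moderated p-values, defined for each $n\geq4$, with the following properties.
\begin{enumerate}[wide,noitemsep,label=\alph*.]
\item Exact calibration: $\Pow_0(t;\bs)=t$ for all $n\geq4$, $\bs$ and $t$.
\item Dominance: $\Pow_\gamma(t;\bs)>\beta_\gamma(t)$ for all $n\geq4$, $\bs$, $t\in(0,1)$ and $\gamma\in\Gamma$.
\item Oracle power: if $\bs=\bs_n$ is such that $n^{-1}\sum_i\delta_{\sigma_i^2}$ converges weakly to a distribution $G$ on $(0,\infty)$, then
$$\liminf_{n\to\infty}\int_0^1\Pow_{\gamma_0}(t;\bs_n)\,dt\geq\mathrm{AUC}^*(G).$$
\end{enumerate}
\end{theo}

Under \eqref{eq:prior}, no moderated p-values with properties a and b can exceed $\mathrm{AUC}^*(G)$. Indeed, the p-value of a randomly chosen unit belongs to $\mathcal P(G,\Gamma)$, with the other sample variances acting as randomization. In two important cases the dominance constraint costs the oracle nothing.

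\begin{coro}\label{coro:oracle}
Under \eqref{eq:prior}, each null p-value of Theorem~\ref{theo:oracle} is exactly uniform, and the following hold as $n\to\infty$.
\begin{enumerate}[wide,noitemsep,label=\alph*.]
\item Let $\Gamma=(0,\infty)$. If $G$ is any scaled inverse $\chi^2$ distribution or any point mass, then $\E|P_1-P_G(Z_1,S_1^2)|\to0$, both for every fixed $\mu_1$ and under every $\gamma$.
\item Let $\Gamma=\{\gamma_0\}$. For every $G$ and $t\in(0,1)$, $\PP_{\gamma_0,G}[P_1\leq t]$ converges to the power of the most powerful level $t$ test for known $G$. In particular, the limit is at least the power of \eqref{eq:cox}.
\end{enumerate}
\end{coro}

Part a parallels the two classical properties of the James--Stein estimator. One procedure beats the standard method at every parameter value, and it is asymptotically the Bayes procedure under every conjugate prior.

\begin{exam}[Equal variances]
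Let $\nu=2$, $\gamma=16$ and $t=10^{-4}$, so that $\beta_\gamma(t)\approx0.0017$. If all variances are equal, the power in Corollary~\ref{coro:oracle}a tends to that of the z-test, which is about $0.345$. If the variances are unrelated, the same p-values remain exactly calibrated and more powerful than Student's.
\end{exam}

\subsection{A budget learned from the sample variances}\label{sec:construct}

The construction learns a threshold function from a small subsample. It accepts that function only if its gain is positive throughout a confidence set for $G$, of the type used by \citet{IW}. On the rare occasions when the confidence set is wrong, power may be lost. A small share of $W^{\JS}$ pays for this loss, uniformly in $\bs$.

We identify $G$ with the law of $\theta=\log\sigma^2$. Let $F_G$ be the distribution function of $X$, and let $\E_G$ denote null expectation, when $\theta\sim G$. For $a:[0,1]\times\RR\to[0,1]$, write $\Delta_{\rho,t}(a;G):=\int\Delta_{\rho,t}(a(t,Y);\theta)\,dG(\theta)$. For bounded $w:[0,1]\times\RR\to\RR$, let $\|w_t\|:=\sup_x|w(t,x)|$ and
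$$\cK w(t,y):=\int_0^1w(t,y-\ell(u))\,du,\qquad a_{w,G}(t,y):=t+\cK w(t,y)-\E_Gw(t,X).$$
By \eqref{eq:polar}, $\E_Ga_{w,G}(t,Y)=t$. Put $\mathcal R:=\{\gamma/(1+\gamma):\gamma\in\Gamma\}$, $\rho_0:=\gamma_0/(1+\gamma_0)$, $\eta:=n^{-1/20}$ and $m:=\lceil\sqrt n\rceil$.

\textbf{Learning.} Draw $m$ indices uniformly with replacement. Let $I$ be the set of indices drawn, $J$ its complement, and $n_J:=|J|$. With $\widehat F$ the empirical distribution function of the $m$ sampled values of $X$, let
$$\cG:=\{G:\ |F_G(x)-\widehat F(x)|\leq\eta\text{ for all }x\in n^{-1}\mathbb Z\}.$$
Call a twice continuously differentiable function $w$ \emph{feasible} if:
\begin{enumerate}[noitemsep,label=(F\arabic*)]
\item $w(t,\cdot)=0$ for $t\notin[\eta,1-\eta]$, and $|w|,|\partial_tw|,|\partial_t^2w|\leq1/\eta$;
\item $\partial_ta_{w,G}\geq\eta$ for all $G\in\cG$;
\item $\Delta_{\rho,t}(a_{w,G};G)\geq\eta\|w_t\|$ for all $G\in\cG$, $\rho\in\mathcal R$ and $t\in(0,1)$.
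\end{enumerate}
Conditions (F1) and (F2) imply $a_{w,G}\in[0,1]$, and $w=0$ is feasible. Let $\mathcal E$ be the event that $I$ contains a four-element set $Q$ with $\|\Pi X_Q\|\leq2$. If $\mathcal E$ fails or $\cG$ is empty, set $\hat w=0$. Otherwise let $\hat w$ be a feasible function that maximizes, to within $\eta$,
\begin{equation}\label{eq:objective}
\inf_{G\in\cG}\int_0^1\Delta_{\rho_0,t}(a_{w,G};G)\,dt.
\end{equation}
There are only countably many possible sets $\cG$. Fixing one choice for each makes $\hat w$ measurable.

\textbf{Recentering.} Let $\bar w(t,x):=n_J^{-1}\sum_{j\in J}\hat w(t,x_j)$ and
$$M(x):=\sup_{t,y}\{\partial_t\bar w(t,x)-\partial_t\cK\hat w(t,y)\},\qquad\chi(x):=\frac1{\max\{1,M(x)+\eta/2\}}.$$
The factor $\chi$ will keep the thresholds increasing in $t$. Define a budget by
\begin{equation}\label{eq:learned}
W_i(t,x):=t+\ind\{i\in J\}\,\chi(x)\{\hat w(t,x_i)-\bar w(t,x)\}.
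\end{equation}

\textbf{Averaging.} Let $W^{\EB}$ be the average of \eqref{eq:learned} over all $n^m$ draws of the indices. The p-values of Theorem~\ref{theo:oracle} are those of
\begin{equation}\label{eq:final}
W^*:=(1-\eta)W^{\EB}+\eta W^{\JS}
\end{equation}
for $n\geq n_0$, and those of $W^{\JS}$ for $n<n_0$. Here $n_0$ depends only on $\nu$. The proofs are in Supplement~\ref{supp:oracle}.

\section{Discussion}

Variance moderation can be justified in the same way as shrinkage of normal means. From four tests on, a suitable form of it is better than Student's test whatever the variances are, and similarity among the variances determines only how much can be gained. Two limitations point to further work.
\begin{enumerate}[wide,noitemsep]
\item \textbf{Practical rules.} Algorithm~\ref{algo} is explicit but shrinks very little. Theorem~\ref{theo:oracle} is an existence result: its optimization is infinite-dimensional, and our $n_0$ is far beyond practical sizes. Proposition~\ref{prop:stein} offers a criterion, free of unknown parameters, for certifying more aggressive rules.
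\item \textbf{False discovery rate.} Our p-values are dependent. They can be used with Bonferroni's correction, or with the Benjamini--Yekutieli correction \citep{armstrong}. We make no finite-sample claim for the uncorrected Benjamini--Hochberg procedure, for which the bound of \citet{BS} assumes independence.
\end{enumerate}

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S\arabic{equation}}
\setcounter{prop}{0}
\renewcommand{\theprop}{S\arabic{prop}}

\section{Proof of Proposition~\ref{prop:lose}}\label{supp:intro}

Let $\rho=\gamma/(1+\gamma)$, and let $r(u)$ be the power of the level $u$ z-test with known variance. The function $r$ is concave with $r(0)=0$, and hence subadditive. Since $\chi^2_1$ has a strictly decreasing hazard rate, $x\mapsto-\log\PP[\chi_1^2>x]$ is strictly concave. Thus $r(u)<u^{1-\rho}$ on $(0,1)$. By dominated convergence, we can fix $b<1$ so close to $1$ that
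$$\kappa:=\frac1{b\,\Gamma(\nu/2)}\int_0^\infty r(be^{-v})v^{\nu/2-1}dv<(1-\rho)^{-\nu/2}.$$
Let $t\to0$ and $M=\log^2(1/t)$. Take $G=(1-\eps)\delta_1+\eps\delta_M$ with $\eps/(1-\eps)=tM^{\nu/2}/b$. Given $S^2$, the posterior odds of $\sigma^2=M$ are $(t/b)e^V$, where $V=\nu S^2(1-1/M)/2$. Therefore $P_G(Z,S^2)\leq t$ implies
$$2\bar\Phi(|Z|/\sqrt M)\leq t+be^{-V}.$$
If $\sigma^2=1$, this event requires $|Z|\geq c\sqrt M$ for a constant $c>0$, and so it has probability $o(t)$. If $\sigma^2=M$, then $V/(M-1)\sim\mathrm{Gamma}(\nu/2,1)$, and the event has probability
$$\E\,r(t+be^{-V})\leq t^{1-\rho}+(M-1)^{-\nu/2}b\kappa.$$
Multiplying by $\eps\leq tM^{\nu/2}/b$, we see that the power is at most $t(\kappa+o(1))$. On the other hand, $\beta_\gamma(t)/t\to(1+\gamma)^{\nu/2}=(1-\rho)^{-\nu/2}$, because the tail of $t_\nu$ is regularly varying with index $-\nu$.\qed

\section{Proofs for Section~\ref{sec:calib}}\label{supp:calib}

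\begin{lemm}\label{lemm:ell}
For $p\in(0,1)$,
$$p|\ell'(p)|\leq2/\nu,\qquad p\leq e^{-\nu\ell(p)/2},\qquad p(1-p)|\ell'(p)|\leq2\ell(p).$$
Moreover, $\rho(1-e^{-\ell})\leq L_\rho\leq\ell$ and $0<dL_\rho/d\ell\leq L_\rho/\ell$.
\end{lemm}
\begin{proof}
By \eqref{eq:polar}, $\ell(U)$ has density $f(y)\propto e^{-\nu y/2}(1-e^{-y})^{-1/2}$. With $y=\ell(p)$, we have $p=\int_y^\infty f$ and $\ell'(p)=-1/f(y)$. Since $(1-e^{-y})^{-1/2}$ decreases, $p\leq(2/\nu)f(y)$. This is the first claim, and integrating $|\ell'(u)|\leq2/(\nu u)$ over $(p,1)$ gives the second.

Since $s/(1-e^{-s})$ increases, $f(s)\leq f(y)e^{\nu y/2}(y/s)^{1/2}$ for $s\leq y$. Hence $1-p\leq2yf(y)e^{\nu y/2}$, and multiplying by the second claim gives the third.

As a function of $\ell$, $L_\rho$ is strictly increasing and concave, and it vanishes at $0$ with slope $\rho\leq1$. The remaining claims follow from this and from $-\log(1-x)\geq x$.
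\end{proof}

\subsection{Proof of Lemma~\ref{lemm:gain}}

Under the alternative, $Z\sim\mathcal N(0,(1+\gamma)\sigma^2)$. Since $Z^2=e^Y(1-e^{-\ell(U)})$, the likelihood ratio is
\begin{equation}\label{eq:LR}
\sqrt{1-\rho}\,\exp\{\rho Z^2/(2\sigma^2)\}=\sqrt{1-\rho}\,\{1+\rho h_\rho(Y-\theta,U)\}.
\end{equation}
Part a follows from this and \eqref{eq:polar}. Part b holds because $h_\rho$ decreases in $p$.

The null density of $Y-\theta$ is $q(y)\propto\exp(ky-e^y/2)$. With $L=L_\rho(p)$, direct substitution gives $q(y)\{1+\rho h_\rho(y,p)\}=e^{kL}q(y-L)$, which proves part c.

For part d, note that $0\leq h_\rho(y,u)\leq h_1(y,p)$ for $u\geq p$. By part c and Lemma~\ref{lemm:ell}, $\E_0h_1(Y-\theta,p)\leq e^{k\ell(p)}\leq p^{-(\nu+1)/\nu}\leq p^{-2}$.\qed

\subsection{Proof of Proposition~\ref{prop:stein}}

Let $U'$ be an independent uniform variable, and let $\widetilde X^i$ be $X$ with its $i$-th entry replaced by $Y_i-\ell(U')$. Under $H_i$, $\widetilde X^i$ has the law of $X$. By Lemma~\ref{lemm:gain}b and Jensen's inequality over $U'$,
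\begin{align*}
\rho\Delta_{\rho,t}(A_i(t);\theta_i)\geq{}&\int_0^1\E_0\Big[\big(\ind\{p\leq W_i(t,\widetilde X^i)\}-\ind\{p\leq t\}\big)\{1+\rho h_\rho(Y_i-\theta_i,p)\}\Big]dp\\
&-\{\E W_i(t,X)-t\}.
\end{align*}
The terms in the second line sum to zero over $i$. In the first line, apply Lemma~\ref{lemm:gain}c conditionally on $U'$ and $(X_j)_{j\neq i}$. This replaces $\widetilde X^i$ by $\widetilde X^i+L_\rho(p)e_i$ and the last factor by $e^{kL_\rho(p)}$. The sum over $i$ is $\E D(X)$.\qed

\section{Proofs for Section~\ref{sec:dom}}\label{supp:dom}

\subsection{Proof of Theorem~\ref{theo:four}}

Each $W_i^{\JS}$ is an average of entries of four-unit budgets, and $n\binom{n-1}3=4\binom n4$. By Lemma~\ref{lemm:gain}b, it thus suffices to treat $n=4$. Write $s=t(1-t)$ and $L=L_\rho$. Note that $\sum_ig_i=0$ and $\|g\|\leq1/160$.

\textbf{Step 1 (properness).} For $v\in\RR^4$,
$$v\cdot\nabla g_i(v)=g_i(v)\frac{400-\|\Pi v\|^2}{400+\|\Pi v\|^2}.$$
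With $v=x/\ell(t)$, Lemma~\ref{lemm:ell} gives
\begin{equation}\label{eq:slope}
|\partial_tW_i^{\JS}-1|=\Big|(1-2t)g_i(v)-s\frac{\ell'(t)}{\ell(t)}\,v\cdot\nabla g_i(v)\Big|\leq\frac3{160}.
\end{equation}
Also, $W_i^{\JS}$ extends continuously to $t=0$ and $t=1$ with values $0$ and $1$. Hence the budget is proper. By Propositions~\ref{prop:calib} and~\ref{prop:stein} and by \eqref{eq:powgain}, it remains to prove that $D(x)\geq\rho\,d_t(x)$ for all $x$.

\textbf{Step 2 (reduction to fixed points).} The integrand of $D$ vanishes unless $p=t+sz$ with $|z|\leq1/160$. On this range, $p\geq p(1-p)\geq(159/160)s$. By Lemma~\ref{lemm:ell}, each of $\log\ell(p)$, $\log L(p)$ and $\log\{L(p)/\ell(p)\}$ is $2.02$-Lipschitz in $z$. Let $r(z):=L(p)/\ell(t)$ and $r:=r(0)\in(0,1]$. Then
$$|r(z)/r-1|\leq0.02,\qquad|r'(z)|\leq2.1,\qquad\Big|\frac{d\,kL(p)}{dz}\Big|\leq\frac{2k}\nu\,\frac sp\,\frac{L(p)}{\ell(p)}\leq2.1\,r,$$
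where we used $2k/\nu\leq2$. In particular, $|e^{kL(p)-kL(t)}-1|\leq3r|z|$.

Let $v:=\Pi x/\ell(t)$ and $N:=400+\|v\|^2$. The condition $p\leq W_i^{\JS}(t,x+L(p)e_i)$ reads $z\leq g_i(v+r(z)e_i)$. Since $|\partial_ig_i|\leq1/1600$, the right-hand side is a contraction of $[-1/160,1/160]$. If $z_i$ is its fixed point, then the condition is equivalent to $z\leq z_i$. Therefore
\begin{equation}\label{eq:Dlower}
\frac{D(x)}{s\,e^{kL(t)}}=\sum_{i=1}^4\int_0^{z_i}e^{kL(t+sz)-kL(t)}dz\geq\sum_{i=1}^4z_i-\frac{3r}2\sum_{i=1}^4z_i^2.
\end{equation}

\textbf{Step 3 (the divergence term).} Let $r_i:=r(z_i)\leq1.02$ and $N_i:=N+2r_iv_i+\frac34r_i^2$. Then $z_i=(v_i+\frac34r_i)/(4N_i)$, and so
$$z_i-\frac{v_i}{4N}=\frac r{4N}\cdot\frac{r_i}r\cdot\frac N{N_i}\Big(b_i-\frac{3r_iv_i}{4N}\Big),\qquad b_i:=\frac34-\frac{2v_i^2}N.$$
Here $\sum_ib_i=3-2\|v\|^2/N\geq1$. Also $|b_i|\leq3/4$, because $v_i^2\leq\frac34\|v\|^2$. From $|v_i|/N\leq1/40$ and $N\geq400$ we obtain
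$$\Big|\frac{N_i}N-1\Big|\leq0.053,\qquad\Big|\frac{r_i}r\cdot\frac N{N_i}-1\Big|\leq0.08,\qquad\Big|\frac{3r_iv_i}{4N}\Big|\leq0.02.$$
Hence $z_i=\{v_i+r(b_i+\eps_i)\}/(4N)$ with $|\eps_i|\leq0.08\cdot0.75+1.08\cdot0.02\leq0.085$. Using $\sum_iv_i=0$, and then the triangle and Cauchy--Schwarz inequalities,
$$\sum_iz_i\geq\frac{0.66\,r}{4N},\qquad\sum_iz_i^2\leq\frac{(\|v\|+1.67)^2}{16N^2}\leq\frac{1+1.67^2/400}{16N}\leq\frac{1.01}{16N}.$$
The right-hand side of \eqref{eq:Dlower} is thus at least $(0.165-0.095)r/N\geq r/(16N)$. Finally,
$$D(x)\geq\frac{sr}{16N}=\frac{s\,L(t)\,\ell(t)}{16\{400\,\ell(t)^2+\|\Pi x\|^2\}}\geq\rho\,d_t(x),$$
where the last step uses Lemma~\ref{lemm:ell}.\qed

\subsection{Proof of Theorem~\ref{theo:three}}

Write $L=L_\rho$. This function is bounded and strictly decreasing with $L'(t)<0$, so $|L(p)-L(t)|\geq c|p-t|$ on $(0,1)$. Throughout, $c$ and $C$ denote positive constants that depend only on $n,\nu,t,\gamma$.

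\textbf{Step 1 (reduction).} Let $Y=(Y_1,\dots,Y_n)$. By \eqref{eq:LR}, $(Y,U_i)$ is sufficient for the distributions that define $\alpha_i$ and $\beta_i$. Let $\bar\phi_i(Y,U_i)\in[0,1]$ be the conditional expectation of $\phi_i$ given this statistic. For $\theta\in\RR^n$, let
$$\psi_i(\theta,p):=\E_{0,\theta}\bar\phi_i(Y,p)-\ind\{p\leq t\}.$$
Then $\psi_i\in[-1,0]$ for $p\leq t$, and $\psi_i\in[0,1]$ for $p>t$. It suffices to show that $\psi_i=0$ almost everywhere. Indeed, this forces $\bar\phi_i$, and then $\phi_i$, to equal $\ind\{U_i\leq t\}$ almost everywhere. By \eqref{eq:LR} and Lemma~\ref{lemm:gain}c,
\begin{equation}\label{eq:ab}
\alpha_i-t=\int_0^1\psi_i(\theta,p)\,dp,\qquad\frac{\beta_i-\beta_\gamma(t)}{\sqrt{1-\rho}}=\int_0^1e^{kL(p)}\psi_i(\theta+L(p)e_i,p)\,dp.
\end{equation}

\textbf{Step 2 (a family of priors).} For $0<\eps\leq1/8$ and $M\geq8$, define the integrable function
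$$\pi(\theta):=\exp\Big(-\frac14\Big|\sum_j\theta_j\Big|\Big)(1+\|\Pi\theta\|)^{-\eps}e^{-\|\Pi\theta\|/M},$$
and let $\pi_i(\theta,p):=e^{kL(p)}\pi(\theta-L(p)e_i)$. Integrating the assumed power inequality against $\pi$ and translating $\theta$ yields
\begin{equation}\label{eq:bayes}
\sum_i\iint\psi_i(\theta,p)\,\pi_i(\theta,p)\,dp\,d\theta\geq0.
\end{equation}
The function $\log\pi$ is $\frac12$-Lipschitz in each coordinate, and $k\geq1$. Thus $a\mapsto ka+\log\pi(\theta-ae_i)$ increases with slope at least $1/2$. Since $L$ is bounded, the signs of $\psi_i$ give
\begin{equation}\label{eq:curv}
\psi_i(\theta,p)\{\pi_i(\theta,p)-\pi_i(\theta,t)\}\leq-c\,|\psi_i(\theta,p)|\,|p-t|\,\pi(\theta).
\end{equation}

\textbf{Step 3 (cases b and c).} In case b, \eqref{eq:ab} gives $\iint\psi_i(\theta,p)\pi_i(\theta,t)\,dp\,d\theta\leq0$ for each $i$. Together with \eqref{eq:bayes} and \eqref{eq:curv}, this shows that $\psi_i=0$ almost everywhere.

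In case c, integrate the $i$-th power inequality against $\pi(\theta+L(t)e_i)$ instead. Then \eqref{eq:bayes} and \eqref{eq:curv} hold with $\pi_i(\theta,p)=e^{kL(p)}\pi(\theta-\{L(p)-L(t)\}e_i)$. Now $\pi_i(\theta,t)$ does not depend on $i$, so the bound on $\sum_i\alpha_i$ gives the same conclusion.

\textbf{Step 4 (case a).} Case b covers $n=1$, so let $n\in\{2,3\}$. The vectors $\theta-L(t)e_i$ all have the same coordinate sum. Therefore
$$|\pi_i(\theta,t)-\pi_1(\theta,t)|\leq C\xi(\theta)\pi(\theta),\qquad\xi(\theta):=\frac\eps{1+\|\Pi\theta\|}+\frac1M.$$
The bound on $\sum_i\alpha_i$ gives $\sum_i\iint\psi_i(\theta,p)\pi_1(\theta,t)\,dp\,d\theta\leq0$. Subtracting this from \eqref{eq:bayes} and using \eqref{eq:curv}, we find $\sum_i\iint|\psi_i|(c|p-t|-C\xi)\pi\leq0$. Since $|\psi_i|\leq1$,
$$\frac c2\sum_i\iint|\psi_i|\,|p-t|\,\pi\leq n\iint\Big(C\xi-\frac c2|p-t|\Big)_+\pi\leq C'\int\xi^2\pi\,d\theta.$$
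Integrate out $\sum_j\theta_j$ and use polar coordinates on the range of $\Pi$. Because $n\leq3$,
$$\int\xi^2\pi\,d\theta\leq C\int_0^\infty\Big\{\frac{\eps^2}{(1+u)^2}+\frac1{M^2}\Big\}(1+u)^{-\eps}e^{-u/M}u^{n-2}\,du\leq C'(\eps+M^{-\eps}).$$
Let $M\to\infty$ and then $\eps\to0$. The priors increase to $\exp(-|\sum_j\theta_j|/4)>0$, and monotone convergence shows that $\psi_i=0$ almost everywhere.\qed

\subsection{Proof of Proposition~\ref{prop:fixed}}

\textbf{Part a.} For tests that depend on $Z$ through $|Z|$, the likelihood ratio at $\mu=\delta\sigma$ may be taken to be $e^{-\delta^2/2}\{1+\delta^2\tilde h(Y-\theta,U)\}$, where
$$\tilde h(y,p):=\delta^{-2}\big[\cosh\{\delta e^{y/2}(1-e^{-\ell(p)})^{1/2}\}-1\big].$$
Extend $\tilde h$ to $\delta=0$ by continuity. It decreases in $p$ and strictly increases in $y$. Power is therefore again concave in the threshold, and by averaging over four-element sets we may assume $n=4$.

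For $K\geq1$ and $0<\eps\leq1/2$, let $N(x)=K+\|\Pi x\|^2$ and $\tilde g(x)=\eps\Pi x/N(x)$. Since $\|\tilde g\|\leq1/4$, the budget $W_i(u,x)=u+u(1-u)\tilde g_i(x)$ is proper. Let $s=t(1-t)$. Constants below depend only on $\nu,t,\bar\delta$. For $|p-t|\leq s/4$ and $|\delta|\leq\bar\delta$, both $\tilde h$ and $|\partial_p\tilde h|$ are at most $H(y):=C\exp(Ce^{y/2})$. All moments of $H(Y_i-\theta_i)$ and of $\|X-\theta\|$ are finite under the null.

As in the proof of Proposition~\ref{prop:stein}, calibration and Jensen's inequality show that the total power gain is at least $\delta^2e^{-\delta^2/2}$ times
$$\sum_i\E_0\int_t^{W_i(t,X)}\tilde h(Y_i-\theta_i,p)\,dp\geq s\sum_i\E_0[\tilde g_i(X)\tilde h_i]-\sum_i\E_0[\tilde g_i(X)^2H(Y_i-\theta_i)],$$
where $\tilde h_i=\tilde h(Y_i-\theta_i,t)$. Since $N(\theta)\leq N(x)(1+\|x-\theta\|)^2$, the last sum is at most $C\eps^2/N(\theta)$.

Since $\sum_i\tilde g_i=0$ and the $\tilde h_i$ have a common mean, the first sum on the right equals $\sum_i\mathrm{Cov}(\tilde g_i(X),\tilde h_i)$. The second derivatives of $\tilde g$ are bounded by $C\eps N^{-3/2}$. A Taylor expansion at $\theta$ thus bounds this sum from below by
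$$\kappa\operatorname{div}\tilde g(\theta)-C\eps N(\theta)^{-3/2},\qquad\kappa:=\mathrm{Cov}(X_i,\tilde h_i)=\mathrm{Cov}(Y_i,\tilde h_i).$$
The covariance $\kappa$ is positive and continuous in $\delta$, so $\kappa\geq\kappa_0>0$ for $|\delta|\leq\bar\delta$. Also, $\operatorname{div}\tilde g=\eps(3N-2\|\Pi x\|^2)/N^2\geq\eps/N$. Altogether we obtain the lower bound $\{s\eps/N(\theta)\}(\kappa_0-CK^{-1/2}-C\eps)$, which is positive for large $K$ and small $\eps$.

\textbf{Part b.} We use distant alternatives, as in \citet{stein56b}. Let $R_i=\sqrt\nu S_i$, so that Student's test accepts when $|Z_i|<cR_i$ for some $c>0$. By assumption, the type-II error of $\phi_i$ is at most $n$ times that of Student's test. Fix $\mu_i=\mu\neq0$ and $\sigma_j=1$ for $j\neq i$, and let $\sigma_i\to0$.

The distance from $(\mu,0)$ to Student's acceptance region is $d=|\mu|/\sqrt{1+c^2}$. Student's type-II error is thus at most
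$$\PP[\chi^2_{\nu+1}\geq d^2/\sigma_i^2]=\exp\{-(1+o(1))d^2/(2\sigma_i^2)\}.$$
Suppose that $\phi_i<1$ on a set of positive measure on which $(Z_i-\mu)^2+R_i^2\leq d_1^2$, for some $d_1<d$. Then the type-II error of $\phi_i$ is at least a constant times $\exp\{-d_1^2/(2\sigma_i^2)\}$, a contradiction.

Hence $\phi_i=1$ almost everywhere on $\{(Z_i-\mu)^2+R_i^2<\mu^2/(1+c^2)\}$. These open sets cover $\{|Z_i|>cR_i\}$, as is seen by taking $\mu=Z_i(1+c^2)/c^2$, and countably many of them suffice. So $\phi_i\geq\ind\{U_i\leq t\}$ almost everywhere, and the level constraint forces equality.\qed

\section{Proofs for Section~\ref{sec:oracle}}\label{supp:oracle}

\subsection{Approximating the oracle by a feasible function}

\begin{lemm}\label{lemm:approx}
Fix $G$ and $\eps'>0$, and let
$$\Delta^*:=\frac{\mathrm{AUC}^*(G)-\int_0^1\beta_{\gamma_0}(t)\,dt}{\rho_0\sqrt{1-\rho_0}}.$$
There are a function $w^*$, a weak neighborhood $\mathcal U$ of $G$, and $\eta_0>0$ with the following property. Whenever $\eta\leq\eta_0$ and $\emptyset\neq\cG\subset\mathcal U$, the function $w^*$ is feasible and its objective \eqref{eq:objective} is at least $\Delta^*-\eps'$.
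\end{lemm}

\begin{proof}
\textbf{Step 1 (threshold form).} For $P\in\mathcal P(G,\Gamma)$, let $a(t,y):=\PP_0[P\leq t\mid Y=y]$. This does not depend on $\theta$, because $Y$ is sufficient under the null. It is nondecreasing in $t$, and $\E_Ga(t,Y)=t$. Given $Y$ and $\theta$, the likelihood ratio \eqref{eq:LR} decreases in $U$. By the Neyman--Pearson lemma, $\{U\leq a(t,Y)\}$ is at least as powerful as $\{P\leq t\}$ for every $\theta$ and $\gamma$. Thus $\Delta_{\rho,t}(a;G)\geq0$ for $\rho\in\mathcal R$, and we may choose $P$ so that $\int_0^1\Delta_{\rho_0,t}(a;G)\,dt\geq\Delta^*-\eps'/2$.

Fix $\eps\in(0,1/4)$. Since $\int_0dt/t$ diverges, there are $\tau\in(0,\eps)$ and a smooth function $\zeta:[0,1]\to[0,1-\eps]$, supported in $(\tau,1-\tau)$, such that
\begin{equation}\label{eq:zeta}
\zeta=1-\eps\text{ on }[\eps,1-\eps],\qquad-\frac\eps{2(1-t)}\leq\zeta'(t)\leq\frac\eps{2t}.
\end{equation}

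\textbf{Step 2 (a strict margin).} Apply Algorithm~\ref{algo} to four units with $\theta_j\overset{\text{iid}}{\sim}G$, and let $a^\circ(t,y):=\E_G[A_1(t)\mid Y_1=y]$. Then $\E_Ga^\circ(t,Y)=t$, and $\partial_ta^\circ\geq1/2$ by \eqref{eq:slope}. Jensen's inequality, exchangeability and \eqref{eq:quant} give $\Delta_{\rho,t}(a^\circ;G)\geq\E_Gd_t(X)/4$. The right-hand side is positive, continuous in $t$, and free of $\rho$.

Let $a_1:=(1-\eps)a+\eps a^\circ$ and $p_0:=\eps\tau/4$. Then $a_1-\eps t/2$ is nondecreasing in $t$. By concavity, there is $c_1>0$ such that for $t\in[\tau/2,1-\tau/2]$ and $\rho\in\mathcal R$,
$$p_0\leq a_1\leq1-p_0,\qquad\Delta_{\rho,t}(a_1;G)\geq(1-\eps)\Delta_{\rho,t}(a;G)+c_1.$$

\textbf{Step 3 (smoothing).} In Steps 3 and 4, $t$ ranges over $[\tau,1-\tau]$. Convolve $a_1$ in $t$ with a smooth symmetric density supported on $[-b_1,b_1]$, where $b_1<\tau/2$, and call the result $a_2$. Its $t$-derivatives are bounded, $\partial_ta_2\geq\eps/2$, and $\E_Ga_2(t,Y)=t$. Monotonicity gives $\E_G|a_1(t+u,Y)-a_1(t,Y)|=|u|$, and hence $\E_G|a_2-a_1|\leq b_1$.

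Next convolve $a_2$ in $y$ with a smooth mollifier of width $b_2$, and call the result $a_3$. Since $Y$ has a density, $\E_G|a_3-a_2|$ and $\E_G|\partial_ta_3-\partial_ta_2|$ tend to zero as $b_2\to0$. The convergence is uniform in $t$, because these quantities are Lipschitz in $t$ uniformly in $b_2$.

Let $a_4:=a_3+t-\E_Ga_3(t,Y)$. This function is smooth with bounded derivatives. By Lemma~\ref{lemm:gain}d, the gain is uniformly continuous in $L^1$ on thresholds with values in $[p_0/2,1]$, uniformly in $\rho$ and $t$. Choosing first $b_1$ and then $b_2$ small, we obtain for all $\rho\in\mathcal R$
$$\frac{p_0}2\leq a_4\leq1-\frac{p_0}2,\qquad\partial_ta_4\geq\frac\eps4,\qquad\Delta_{\rho,t}(a_4;G)\geq(1-\eps)\Delta_{\rho,t}(a;G)+\frac{c_1}2.$$

\textbf{Step 4 (from $\nu+1$ to $\nu$ degrees of freedom).} We invert $\cK$ by a form of Abel's formula. Let $b:=a_4-t$, let $B\sim\mathrm{Beta}(k,1/2)$ be independent of $U$, and define
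$$v(t,x):=\E\Big[\Big(b+\frac2\nu\partial_yb\Big)(t,x+\log B)\Big].$$
Since $e^{-\ell(U)}B\sim\mathrm{Beta}(\nu/2,1)$, integration by parts gives
$$\cK v(t,y)=\int_0^\infty\Big(\frac\nu2b+\partial_yb\Big)(t,y-u)\,e^{-\nu u/2}du=b(t,y).$$
Hence $a':=a_{v,G'}$ equals $a_4+t-\E_{G'}a_4(t,Y)$ for every $G'$.

As functions of $\theta$, the quantities $\E_0a_4(t,Y)$, $\E_0\partial_ta_4(t,Y)$ and $\Delta_{\rho,t}(a_4(t,Y);\theta)$ are bounded and Lipschitz, uniformly in $t$ and $\rho$. For the last one, write $Y=\theta+(Y-\theta)$ and use Lemma~\ref{lemm:gain}d. Their integrals against $G'$ therefore converge uniformly as $G'\to G$ weakly. Using Lemma~\ref{lemm:gain}d once more for the shift $a'-a_4$, we find a neighborhood $\mathcal U$ such that for all $G'\in\mathcal U$ and $\rho\in\mathcal R$,
\begin{equation}\label{eq:aprime}
\frac{p_0}4\leq a'\leq1,\qquad\partial_ta'\geq0,\qquad\Delta_{\rho,t}(a';G')\geq(1-\eps)\Delta_{\rho,t}(a;G)+\frac{c_1}4.
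\end{equation}

\textbf{Step 5 (cutoff).} Let $w^*:=\zeta(t)v(t,x)$, extended by zero to $t\in[0,1]$. It satisfies (F1) for small $\eta$. We have $a_{w^*,G'}=t+\zeta(a'-t)$ with $-t\leq a'-t\leq1-t$. By \eqref{eq:zeta} and \eqref{eq:aprime},
$$\partial_ta_{w^*,G'}\geq1-\zeta+\zeta'(a'-t)\geq\eps/2,$$
which gives (F2). By concavity, $\Delta_{\rho,t}(a_{w^*,G'};G')\geq\zeta(t)\Delta_{\rho,t}(a';G')\geq\zeta(t)c_1/4$. Since $\|w^*_t\|\leq\zeta(t)\sup|v|$, this gives (F3) for small $\eta$.

Finally, the objective is at least $(1-\eps)^2\int_\eps^{1-\eps}\Delta_{\rho_0,t}(a;G)\,dt$. This is at least $\Delta^*-\eps'$ if $\eps$ was chosen small enough.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:oracle}}

For $n<n_0$, parts a and b are Theorem~\ref{theo:four}. In Steps 1 to 3, ``for large $n$'' refers to a threshold that depends only on $\nu$; these thresholds determine $n_0$. We assume $n_J\geq n-m\geq n/2$.

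\textbf{Step 1 (properness and part a).} Fix the sampled indices and $X_I$. Write $w=\hat w$, and let $A_i$ be the thresholds of \eqref{eq:learned}. If $i\in I$ or $t\notin[\eta,1-\eta]$, then $A_i(t)=t$.

Let $i\in J$, and let $X'$ be $X$ with $X_i$ replaced by an independent copy. Changing the $i$-th coordinate of $x$ does not affect $w$. It changes $\bar w(t,x)$ by at most $2\|w_t\|/n_J$, and each of $\partial_t\bar w$, $M$ and $\chi$ by at most $2/(\eta n_J)$. It follows from \eqref{eq:A} that
\begin{equation}\label{eq:expand}
A_i(t)=t+\chi(X')\{\cK w(t,Y_i)-\bar w(t,X')\}+\omega_i(t),
\end{equation}
where $|\omega_i(t)|\leq6\|w_t\|/(\eta n_J)$ and $|\omega_i'(t)|\leq6/(\eta^2n_J)$.

Since $0\leq M\leq2/\eta$, the definition of $\chi$ gives $\chi M\leq1-\eta^2/5$. For large $n$, therefore,
$$A_i'(t)\geq1-\chi(X')M(X')-\frac6{\eta^2n_J}\geq\frac{\eta^2}{10}.$$
So \eqref{eq:learned} is proper, and $A_i(t)\geq\eta^3/10$ for $t\geq\eta$. Hence $W^*$ is proper. It is permutation equivariant by construction, and part a follows from Proposition~\ref{prop:calib}.

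\textbf{Step 2 (conditional gain).} Let $T_{\rho,t}$ be $n^{-1}\sum_i\Delta_{\rho,t}(A_i(t);\theta_i)$, computed conditionally on the sampled indices and $X_I$. By concavity, $\bar\Delta_{\rho,t}(W^{\EB})\geq\E T_{\rho,t}$. By Step 1 and Lemma~\ref{lemm:gain}d,
\begin{equation}\label{eq:crude}
T_{\rho,t}\geq-100\,\eta^{-6}\,\ind(\mathcal E)\,\ind\{\eta\leq t\leq1-\eta\}.
\end{equation}

Let $G_J$ be the empirical distribution of $(\theta_j)_{j\in J}$, and let $\mathcal B:=\{G_J\notin\cG\}$. This event is determined by the conditioning variables. Suppose that it does not occur, and let $a=a_{w,G_J}$. The average $\bar w(t,X')$ has mean $\E_{G_J}w(t,X)$ and standard deviation at most $\|w_t\|/\sqrt{n_J}$. Similarly, by (F1),
$$R:=\sup_t|\partial_t\bar w(t,X')-\E_{G_J}\partial_tw(t,X)|\leq\int_0^1|\partial_t^2\bar w(t,X')-\E_{G_J}\partial_t^2w(t,X)|\,dt$$
has mean at most $1/(\eta\sqrt{n_J})$. By (F2), $M(X')\leq1-\eta+R$, and so $1-\chi(X')\leq R$. Now \eqref{eq:expand} gives
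$$|A_i(t)-a(t,Y_i)|\leq2\|w_t\|R+|\bar w(t,X')-\E_{G_J}w(t,X)|+\frac{6\|w_t\|}{\eta n_J}.$$
The right-hand side is independent of $Y_i$ and has mean at most $9\|w_t\|/(\eta\sqrt{n_J})$. Both thresholds are at least $\eta^3/10$ when $t\geq\eta$, and they coincide otherwise. By Lemma~\ref{lemm:gain}d,
\begin{equation}\label{eq:good}
T_{\rho,t}\geq\frac{n_J}n\Big\{\Delta_{\rho,t}(a;G_J)-\frac{900\|w_t\|}{\eta^7\sqrt{n_J}}\Big\}\qquad\text{on }\mathcal B^c.
\end{equation}
Since $\eta^8\sqrt{n_J}\to\infty$, (F3) shows that for large $n$, $T_{\rho,t}\geq0$ on $\mathcal B^c$ for all $t$ and all $\rho\in\mathcal R$.

\textbf{Step 3 (part b).} We use the Dvoretzky--Kiefer--Wolfowitz inequality for independent variables that need not be identically distributed (\citealp{bretagnolle}; we use the form stated in the supplement of \citealp{IS}). It says that the empirical distribution function of $r$ such variables differs from its mean by at least $\eps$ in supremum norm with probability at most $2e\exp(-r\eps^2)$.

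Let $F_n$ be the empirical distribution function of $X_1,\dots,X_n$, and let $G_n$ be the empirical distribution of $\theta_1,\dots,\theta_n$. Fix a four-element set $Q$ and condition on $X_Q$. Given $X$, apply the inequality to the $m$ sampled values to bound $\|\widehat F-F_n\|_\infty$. Apply it to the $n-4$ units outside $Q$ to bound $\|F_n-F_{G_n}\|_\infty$ up to an error of $4/n$. Also, $\|F_{G_n}-F_{G_J}\|_\infty\leq m/n$. Since $m\eta^2\geq n^{2/5}$, there are absolute constants $C,c>0$ such that for large $n$,
\begin{equation}\label{eq:bad}
\PP[\mathcal B\mid X_Q]\leq Ce^{-cn^{2/5}}.
\end{equation}
Let $\Sigma:=\sum_{|Q|=4}\PP[\|\Pi X_Q\|\leq2]>0$. A union bound gives $\PP[\mathcal B\cap\mathcal E]\leq Ce^{-cn^{2/5}}\Sigma$.

The same factor $\Sigma$ appears in the gain of $W^{\JS}$, which makes the comparison uniform in $\bs$. For $t\in[\eta,1-\eta]$, Lemma~\ref{lemm:ell} gives $\ell(1/2)\eta^2\leq\ell(t)\leq2\log(1/\eta)$. Hence $d_t(x)\geq c_\nu\eta^5$ whenever $\|\Pi x\|\leq2$, for some $c_\nu>0$. By concavity, \eqref{eq:quant}, \eqref{eq:crude} and Step 2, for all $\rho\in\mathcal R$ and large $n$,
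$$\bar\Delta_{\rho,t}(W^*)\geq\big(c_\nu\eta^6n^{-4}-100\,C\eta^{-6}e^{-cn^{2/5}}\big)\Sigma>0.$$
For all other $t\in(0,1)$, $\bar\Delta_{\rho,t}(W^*)\geq\eta\bar\Delta_{\rho,t}(W^{\JS})>0$. Part b follows from \eqref{eq:powgain}.

\textbf{Step 4 (part c).} Suppose that $G_n\to G$ weakly. Fix $\eps'>0$, and take $w^*$ and $\mathcal U$ from Lemma~\ref{lemm:approx}. On $\mathcal B^c$, every $G'\in\cG$ satisfies $|F_{G'}-F_{G_n}|\leq2\eta+m/n$ on the grid $n^{-1}\mathbb Z$. For any sequence $G_n'$ with this property, monotonicity and the continuity of $F_G$ give $F_{G_n'}\to F_G$ pointwise. The characteristic function $2^{\mathrm iu}\Gamma(\nu/2+\mathrm iu)/\Gamma(\nu/2)$ of $\log\chi_\nu^2$ has no zeros, so L\'evy's continuity theorem gives $G_n'\to G$. Consequently, for all sufficiently large $n$, $\cG\subset\mathcal U$ on $\mathcal B^c$.

Next, $\PP[\mathcal E]\to1$. Indeed, on $\mathcal B^c$ and for sufficiently large $n$, a fixed positive fraction of the $m$ sampled values lies in a fixed interval of length $2$. The probability that some index is drawn three times is at most $m^3/n^2\to0$. Any four distinct units in that interval satisfy $\|\Pi X_Q\|\leq2$.

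On $\mathcal B^c\cap\mathcal E$, the objective of $\hat w$ is thus eventually at least $\Delta^*-\eps'-\eta$. By \eqref{eq:good} and $\|\hat w_t\|\leq1/\eta$, we have $\int_0^1T_{\rho_0,t}\,dt\geq\Delta^*-\eps'-o(1)$ on this event, with a deterministic $o(1)$. On $\mathcal E^c$ the integral is zero. By \eqref{eq:crude} and \eqref{eq:bad}, the event $\mathcal B\cap\mathcal E$ contributes at least $-o(1)$ to its expectation. Since $W^{\JS}$ has positive gain, concavity yields
$$\liminf_{n\to\infty}\int_0^1\bar\Delta_{\rho_0,t}(W^*)\,dt\geq\Delta^*-\eps'.$$
Let $\eps'\to0$ and apply \eqref{eq:powgain}.\qed

\subsection{Proof of Corollary~\ref{coro:oracle}}

Exact uniformity follows from Proposition~\ref{prop:calib}. Let $\Lambda(Z,S^2)$ be the likelihood ratio of the alternative $\gamma_0$ against the null when $\sigma^2\sim G$. Let $P^*$ be the corresponding Neyman--Pearson p-value, randomized if necessary, and let $\beta^*(t)$ be its power.

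In part b, $P^*\in\mathcal P(G,\Gamma)$ by the Neyman--Pearson lemma. In part a, if $1/\sigma^2\sim\chi^2_{\nu_0}/(\nu_0s_0^2)$, then the density of $(Z,S^2)$ under $\gamma$ is proportional to
$$(s^2)^{\nu/2-1}\{z^2/(1+\gamma)+\nu s^2+\nu_0s_0^2\}^{-(\nu+\nu_0+1)/2}.$$
For every $\gamma>0$, the likelihood ratio is thus strictly increasing in $z^2/(\nu s^2+\nu_0s_0^2)$, as noted by \citet{smyth}. Under the null this statistic is independent of $S^2$, so $P^*=P_G$. The same holds for a point mass, with the statistic $z^2$. In both cases $P_G$ is most powerful for every $\gamma$, and again $P^*\in\mathcal P(G,\Gamma)$.

In either part, therefore, $\mathrm{AUC}^*(G)=\int_0^1\beta^*$. Let $b_n(t):=\PP_{\gamma_0,G}[P_1\leq t]$. Since $P_1$ is uniform under the null and the other units are independent of unit $1$, we have $b_n\leq\beta^*$. Since $G_n\to G$ almost surely, Theorem~\ref{theo:oracle}c and Fatou's lemma give $\int_0^1(\beta^*-b_n)\to0$. The $b_n$ are nondecreasing and $\beta^*$ is continuous, so $b_n(t)\to\beta^*(t)$ for every $t\in(0,1)$. This proves part b.

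In part a, $\Lambda$ has a continuous null distribution. With $c_t$ its critical value at level $t$,
$$\E_G\big[|\ind\{P_1\leq t\}-\ind\{P^*\leq t\}|\,|\Lambda-c_t|\big]=\beta^*(t)-b_n(t)\to0.$$
The two indicators therefore agree with null probability tending to one. Integrating over $t$ gives $\E_G|P_1-P^*|\to0$. Under any fixed $\mu_1$, or any $\gamma$, the law of $(Z_1,S_1^2,\dots,S_n^2)$ has a density with respect to the null that is a fixed integrable function of $(Z_1,S_1^2)$. So the convergence holds there as well.\qed

\end{document}
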